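\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\bar d}
\newcommand{\tl}{\widetilde}

\begin{document}
\title[The optimal rate of randomized midpoint Langevin Monte Carlo]
{The optimal convergence rate of randomized midpoint Langevin Monte Carlo}
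\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast overdamped randomized midpoint Langevin Monte Carlo
converges in total variation when its step sizes are optimized. Consider a
strongly log-concave target in dimension $d$ with smoothness constant $L$ and
condition number $\kappa$. An explicit decreasing sequence of step sizes gives
error $O(\sqrt d\,(\kappa/n)^{3/2})$ after $n\gtrsim\kappa\log^3(2\kappa)$
steps. For $n\lesssim\kappa d$ we prove a matching lower bound, valid for all
step sizes up to $1/L$. The resulting complexity is
$\kappa d^{1/3}\varepsilon^{-2/3}$, whereas the best previous bound for this
algorithm was $\tl O(\kappa d^{1/2}\varepsilon^{-1})$. We also show that every
constant step size needs at least of order $\kappa d^{1/2}$ steps. Decreasing
the step size therefore changes the exponent of the dimension.
\end{abstract}

\maketitle

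\section{Introduction}

We wish to sample from a probability measure $\pi(\dif x)\propto e^{-U(x)}\dif x$
on $\R^d$ by evaluating $\nabla U$. This measure is the equilibrium of the
Langevin diffusion
\begin{equation}\label{ld}
\dif X(t)=-\nabla U(X(t))\,\dif t+\sqrt2\,\dif B_t,
\end{equation}
whose Euler scheme is the Unadjusted Langevin Algorithm (ULA). The randomized
midpoint method of Shen and Lee \cite{SL}, in the overdamped form studied by He
et al.\ \cite{HBE}, evaluates the drift at a random time inside each step. Fix
step sizes $\gamma_1,\dots,\gamma_n>0$. Let $u=(u_1,\dots,u_n)$ be i.i.d.\
uniform on $[0,1]$ and independent of the Brownian motion $B$, and put $t_0=0$,
$t_k=t_{k-1}+\gamma_k$ and $s_k=t_{k-1}+u_k\gamma_k$. Randomized midpoint
Langevin Monte Carlo (RLMC) is the recursion
\begin{equation}\label{rlmc}
\begin{aligned}
M_k&=Y_{k-1}-u_k\gamma_k\nabla U(Y_{k-1})+\sqrt2\,(B_{s_k}-B_{t_{k-1}}),\\
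Y_k&=Y_{k-1}-\gamma_k\nabla U(M_k)+\sqrt2\,(B_{t_k}-B_{t_{k-1}}).
\end{aligned}
\end{equation}

Li, Shen and Su \cite{LSS} recently examined the two usual ways of running such
a scheme (their version differs in the noise; see Remark \ref{noise}). With a
constant step size they obtain exponential convergence to a biased limit. With
decreasing step sizes they obtain convergence to $\pi$ at rate $\gamma_n^{1/2}$
against smooth test functions, without tracking the dimension. Their work
suggests the question studied here. What is the best rate over all choices of
step sizes, and does it beat a well-tuned constant step size?

Existing theory gives little reason to expect a large gain. For ULA, decreasing
step sizes are known to remove the asymptotic bias \cite{PP} and to save a
logarithmic factor \cite{DK}. Suppose that $U$ is strongly convex with condition
number $\kappa$. The best bound for RLMC to reach total variation error
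$\varepsilon$ is $\tl O(\kappa\sqrt d/\varepsilon)$ steps, which follows from the
relative entropy estimate of Altschuler and Chewi \cite{AC}. The Wasserstein
bounds of \cite{HBE,YKD} have the same dependence on $d$ and $\varepsilon$.
Chen, Chewi, Lu and Zhang \cite{CCLZ} proved a Wasserstein lower bound
$d^{1/3}\varepsilon^{-1/3}$ for RLMC and left the gap open. They also showed that
the deterministic Heun scheme needs only
$\tl O(\kappa^{4/3}d^{1/3}\varepsilon^{-2/3})$ steps in Wasserstein distance.
These bounds all concern constant step sizes.

We prove that the choice of step sizes changes the dimension exponent of RLMC.
In total variation, a constant step size requires at least of order
$\kappa\sqrt d$ steps, and so do the classical polynomially decreasing
sequences, up to a logarithm (Theorem \ref{constant}). In contrast, a harmonic
sequence shifted down so as to vanish at step $n+1$ has error of order
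$\sqrt d\,(\kappa/n)^{3/2}$ (Theorems \ref{general} and \ref{rate}). This rate
is optimal up to a universal constant in a wide range of parameters (Theorem
\ref{lower}). No derivative of $U$ beyond the second is used.

The mechanism is as follows. Steps of size $\gamma$ produce two kinds of error.
The first is a ripple of wavelength $\sqrt\gamma$ in the density, which is
visible in total variation once $L\gamma\sqrt d\gg1$, where $L$ bounds
$\nabla^2U$. Later noise erases it quickly, so it constrains only the last few
steps. The second is a displacement of the slow directions by
$\sqrt d\,(L\gamma)^{3/2}$ standard deviations, and this persists. A constant
step size pays for the first error during the entire run. Step sizes that depend
on the horizon play a similar role for the last iterate of stochastic gradient
descent, where they save a logarithm \cite{JNN}.

Our upper bound builds on the analysis of the Heun scheme in \cite{CCLZ}. From
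that work we take the comparison with a stationary path, the corrector evaluated
at its endpoint (see also \cite{PW}), the use of the next step's noise to hide
centered errors (see also \cite{SN}), and interpolation in Schatten norms. We
replace their Gaussian smoothing inequality by an explicit martingale coupling,
in the spirit of \cite{EMZ}. Its residual is conditionally centered, which is
what gives linear dependence on $\kappa$. The coupling can also be combined with
a change of measure, as in \cite{ATW,AC}. Oscillatory perturbations of a Gaussian
were used for lower bounds in \cite{MALA}, and were coupled to a slow coordinate
in \cite{CCLZ}. In our example a single slow coordinate interacts with all the
others, and the analysis covers all step-size sequences at once.

The results concern the algorithm \eqref{rlmc}. More elaborate samplers are
known to have smaller query complexity \cite{CCRZ,Picard,OAI}.

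Section \ref{results} contains the statements. The lower bounds are proved in
Section \ref{seclower} and the upper bounds in Section \ref{secupper}.

\medskip
\textbf{Notations.} The letters $c,C$ denote positive universal constants that
may change from line to line, and constants in $O(\cdot)$ are also universal.
The symbol $\tl O$ hides logarithms. We write $Y_k^x$ for \eqref{rlmc} started at
$x$, $\Lcal(V)$ for the law of $V$, and
$\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The Jacobian matrix of a vector field $f$
is $\nabla f$. For a random matrix or vector $A$ and $p\ge2$, let
\[
\|A\|_p=\big(\E\operatorname{tr}(A^*A)^{p/2}\big)^{1/p}.
\]
For a matrix or vector field $f$ on $\R^d$, possibly depending on $u$, let
$\|f\|_p=\|f(X)\|_p$, where $X\sim\pi$ is independent of $u$.

\section{Main results}\label{results}

We work under the same condition on the potential as \cite{LSS}.

\begin{assumption}\label{ass}
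The function $U$ is of class $\mathcal C^2$, $\nabla U(0)=0$, and
$mI\preceq\nabla^2U\preceq LI$ for some $0<m\le L$. We set $\kappa=L/m$.
\end{assumption}

The first theorem shows that the last step must be short and the total time long.

\begin{theorem}\label{constant}
Let $d\ge C$ and $\kappa\ge4$. There is a potential satisfying Assumption
\ref{ass} such that, for all $n\ge1$ and all
$\gamma_1,\dots,\gamma_n\in(0,1/L]$,
\[
\tv(\Lcal(Y_n^0),\pi)\le\tfrac12
\quad\Longrightarrow\quad
L\gamma_n\le Cd^{-1/2}\ \text{ and }\ mt_n\ge c .
\]
In particular, a constant step size requires $n\ge c\kappa\sqrt d$.
\end{theorem}

\begin{remark}
If $k\gamma_k$ is non-decreasing, then $t_n\le n\gamma_n(1+\log n)$, and hence
$n(1+\log n)\ge c\kappa\sqrt d$ is required. This covers
$\gamma_k\propto(k+k_0)^{-a}$ for all $a\in[0,1]$ and $k_0\ge0$. More generally,
any infinite sequence in $(0,1/L]$ with $\sum_k\gamma_k=\infty$ satisfies
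$L\gamma_n\ge1/(n\log^2n)$ infinitely often. For each such $n$, the error exceeds
$1/2$ for some potential in dimension $O(n^2\log^4n)$.
\end{remark}

We now allow sequences that become very small near a prescribed horizon $n$.

\begin{assumption}\label{steps}
We have $L\gamma_1\le c_0$, where $c_0>0$ is a sufficiently small universal
constant, and $\gamma_{k+1}\le\gamma_k\le3\gamma_{k+1}$ for $1\le k<n$.
\end{assumption}

\begin{theorem}\label{general}
Let Assumptions \ref{ass} and \ref{steps} hold, and put
$r_k=\frac2m\big(e^{m(t_n-t_k)/2}-1\big)$. Then for every $x\in\R^d$,
\[
\tv(\Lcal(Y_n^x),\pi)^2\le C\bigg[\frac{|x|^2+d/m}{r_0}
+dL^2\sum_{k=1}^n\gamma_k^4\Big(\frac1{r_{k-1}^2}+\frac L{r_{k-1}}\Big)
+nd\,e^{-c(L\gamma_1)^{-2/3}}\bigg].
\]
\end{theorem}

The two terms in the sum correspond to the two errors described in the
introduction. Our main result is obtained by making the first no larger than
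the second.

\begin{theorem}\label{rate}
Let Assumption \ref{ass} hold and let $n\ge C\kappa\log^3(2\kappa)$. Take
\begin{equation}\label{schedule}
\gamma_k=\frac{12}m\Big(\frac1{k+k_0}-\frac1{n+1+k_0}\Big),
\qquad k_0=\lceil\sqrt{\kappa n}\,\rceil .
\end{equation}
Then for every $x\in\R^d$,
\[
\tv(\Lcal(Y_n^x),\pi)\le C\sqrt{d+m|x|^2}\,\Big(\frac\kappa n\Big)^{3/2}.
\]
\end{theorem}

This rate cannot be improved, even by step sizes tuned to the potential.

\begin{theorem}\label{lower}
Let $d\ge C$, $\kappa\ge C$ and $1\le n\le c\kappa d$. There is a potential
satisfying Assumption \ref{ass} such that, for all
$\gamma_1,\dots,\gamma_n\in(0,1/L]$,
\[
\tv(\Lcal(Y_n^0),\pi)\ge
c\min\Big\{1,\ \sqrt d\,\Big(\frac\kappa n\Big)^{3/2}\Big\}.
\]
\end{theorem}

\begin{remark}
Start from the minimizer, and suppose that $1/d\le\varepsilon\le c$,
$\kappa\ge C$ and $\log^9(2\kappa)\le d/\varepsilon^2$. By Theorems \ref{rate}
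and \ref{lower}, the worst-case number of steps needed to reach accuracy
$\varepsilon$ with the best step sizes in $(0,1/L]$ is
\[
\Theta\big(\kappa\,d^{1/3}\varepsilon^{-2/3}\big),
\]
with no logarithmic factor. We do not claim optimality for $\varepsilon<1/d$.
\end{remark}

\begin{remark}\label{noise}
As in \cite{SL,HBE}, both lines of \eqref{rlmc} use the same Brownian path. In
\cite{LSS} the two Gaussian vectors are independent, and the distinction
matters. Let $U=|x|^2/2$ and $Y_0\sim\pi$. Given $u_1$, each coordinate of $Y_1$
has variance $1+(1-2u_1)\gamma_1^2+u_1^2\gamma_1^4$ under \eqref{rlmc}. With
independent noises, $1-2u_1$ becomes $1+2u_1$, so the leading error no longer has
mean zero.
\end{remark}

Replacing $U$, $x$, $\gamma_k$ by $U(\cdot/\sqrt L)$, $\sqrt Lx$, $L\gamma_k$
leaves all four theorems unchanged. In the proofs we therefore take $L=1$ and
$m=1/\kappa$.

\section{Lower bounds for RLMC}\label{seclower}

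We introduce a family of potentials and state two lemmas in Subsection
\ref{lowpre}. Theorems \ref{constant} and \ref{lower} are deduced in Subsection
\ref{lowthm}, and the lemmas are proved in Subsection \ref{lowlem}.

\subsection{Preliminaries}\label{lowpre}

In this section $m\le1/4$, $\gamma_k\le1$ and $Y_0=0$. The filtration is that of
$B$, enlarged by $u$ at time zero. Put $\bd=d-1$ and write
$x=(z,y_1,\dots,y_{\bd})$, giving the coordinate $z$ the index $0$. For $a=1/12$,
$0<\ell\le1$ and $0\le\theta\le(m/\bd)^{1/2}$, define
\begin{equation}\label{pot}
U(x)=mz^2+\frac{|y|^2}4+a\ell^2\sum_{i=1}^{\bd}
\Big(\cos\frac{y_i-\theta z}\ell+\sin\frac{y_i}\ell-\frac{y_i}\ell\Big).
\end{equation}
The second derivative of the last term in a direction $v$ is at most
\[
a\sum_{i\ge1}\big((v_i-\theta v_0)^2+v_i^2\big)
\le\frac m6v_0^2+\frac14\sum_{i\ge1}v_i^2
\]
in absolute value, and $\nabla U(0)=0$. Hence Assumption \ref{ass} holds with
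$L=1$. We compare the target and the algorithm through the statistic
\[
F(x)=\sum_{i=1}^{\bd}\sin\frac{y_i-\theta z}\ell .
\]

Write $\nabla U(x)=Qx+b(x)$ with
$Q=\operatorname{diag}(2m,\frac12,\dots,\frac12)$. Then $b_0=a\theta\ell F$ and
$|b_i|\le\ell$ for $i\ge1$. The recursion \eqref{rlmc} becomes
\begin{equation}\label{linear}
\begin{aligned}
Y_k={}&\Lambda_kY_{k-1}
+\sqrt2\int_{t_{k-1}}^{t_k}\big(I-\gamma_kQ\one_{\{s<s_k\}}\big)\dif B_s\\
&-\gamma_k\big(b(M_k)-u_k\gamma_kQ\,b(Y_{k-1})\big),
\end{aligned}
\end{equation}
where $\Lambda_k=I-\gamma_kQ+u_k\gamma_k^2Q^2$. Since $\gamma_kQ\preceq I/2$,
\begin{equation}\label{factors}
e^{-2\gamma_kQ}\preceq\Lambda_k\preceq I-\gamma_kQ/2 .
\end{equation}
Iterating \eqref{linear}, we find that the coordinate $z_n$ of $Y_n$ equals
\begin{equation}\label{slow}
z_n=\sqrt2\int_0^{t_n}K_0(s)\,\dif B^0_s
-a\theta\ell\sum_{k=1}^n\gamma_k\lambda_k
\big(F(M_k)-2mu_k\gamma_kF(Y_{k-1})\big).
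\end{equation}
Here $K_0(s)\in[0,1]$ and $\lambda_k$ are functions of $u$ alone, and
\begin{equation}\label{lambda}
0\le\lambda_k\le\bar\lambda_k:=\prod_{j=k+1}^n(1-m\gamma_j),
\qquad \sum_{k=1}^n\gamma_k\bar\lambda_k\le\frac1m,
\end{equation}
the last sum being telescopic.

The first lemma says that $F$ is of order $\bd\ell^2$ under $\pi$. The second
says that steps much longer than $\ell^2$ fail to reproduce this value.

\begin{lemma}\label{target}
Under $\pi$, conditionally on $z$, the $y_i$ are i.i.d.\ and
\[
\E_\pi[F\mid z]=-\frac a2\,\bd\ell^2\big(\cos(\theta z/\ell)+O(\ell^2)\big).
\]
\end{lemma}

\begin{lemma}\label{fourier}
For each $V\in\{Y_k,M_k:1\le k\le n\}$ there is a decomposition
\[
F(V)=J_V+\int_0^{t_n}\langle\beta^V(s),\dif B_s\rangle,
\]
where $\beta^V$ is adapted and, almost surely,
\begin{equation}\label{beta}
\int_0^{t_n}|\beta^V|^2\dif s\le C\bd,\qquad
\int_0^{t_n}|\beta^V_0|\,\dif s\le C\ell\,(\bd/m)^{1/2}.
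\end{equation}
Moreover,
\begin{equation}\label{jumps}
\E|J_{Y_k}|\le C\bd\ell^2,\qquad
\E|J_{M_k}|+\E\big[|J_{Y_k}|\one_{\{u_k\le3/4\}}\big]\le C\bd\ell^4/\gamma_k .
\end{equation}
\end{lemma}

\subsection{Proofs of Theorems \ref{constant} and \ref{lower}}\label{lowthm}

In both proofs $\delta>0$ is a small universal constant, fixed at the end. The
constants in the displayed estimates do not depend on it.

\begin{proof}[Proof of Theorem \ref{constant}]
Take $\theta=0$ and $\ell^4=1/(\delta\bd)$, with $d$ so large that
$\ell\le\delta$. Let $A=\{F\le-a\bd\ell^2/4\}$. By Lemma \ref{target} and
Chebyshev's inequality,
\[
\pi(A)\ge1-C/(\bd\ell^4)=1-C\delta .
\]
If $Y_n\in A$, then one of the two terms in the decomposition of $F(Y_n)$ has
modulus at least $a\bd\ell^2/8$. Lemma \ref{fourier} and Markov's inequality give
\[
\PP(Y_n\in A)\le\PP(u_n>3/4)+C\ell^2/\gamma_n+C\delta .
\]
The total variation distance is thus at least $3/4-C\delta$ whenever
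$\gamma_n\ge\ell^2/\delta=\delta^{-3/2}\bd^{-1/2}$.

Next let $A'=\{|z|\le\delta/\sqrt m\}$. Under $\pi$ the coordinate $z$ is
Gaussian with variance $1/(2m)$, so $\pi(A')\le C\delta$. By \eqref{slow},
$\E z_n^2\le2t_n$, so $\PP(Y_n\in A')\ge1-2mt_n/\delta^2$. The distance is
therefore at least $1-C\delta$ whenever $mt_n\le\delta^3$. For small $\delta$
both lower bounds exceed $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take
\[
\theta=(m/\bd)^{1/2},\qquad
\ell^2=\delta\min\{\kappa/n,\ \bd^{-1/3}\},\qquad \sigma=\ell^3\sqrt{\bd}.
\]
We may assume that $\kappa\ge1/\delta$, $\bd\ge\delta^{-9/2}$ and
$n\le\delta^3\kappa\bd$. Then
\begin{equation}\label{small}
\max\big\{m,\ mn\ell^2,\ \ell^2,\ \sigma,\ (\ell^2\bd)^{-1/2}\big\}\le\delta .
\end{equation}
We use the test function $\sin\zeta$, where $\zeta=\sqrt m\,z$.

\emph{The target.} The logarithmic derivative of the marginal density of $z$ is
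\[
-\E_\pi[\partial_zU\mid z]=-2mz-a\theta\ell\,\E_\pi[F\mid z].
\]
By Lemma \ref{target}, $\zeta$ has density proportional to
$e^{-\zeta^2+f(\zeta)}$, where $f(0)=0$ and
\[
f'(\zeta)=\frac{a^2\sigma}2\Big(\cos\frac{\zeta}{\ell\sqrt{\bd}}+O(\ell^2)\Big).
\]
By \eqref{small}, $|f(\zeta)|\le C\sigma|\zeta|$ and
$|f(\zeta)-a^2\sigma\zeta/2|\le C\delta\sigma(|\zeta|+|\zeta|^3)$. Under the law
$N(0,1/2)$, the means of $\sin\zeta$ and $\zeta\sin\zeta$ are $0$ and
$e^{-1/4}/2$. Expanding $e^f$ to first order, we obtain
\begin{equation}\label{truth}
\E_\pi\sin\zeta=\tfrac14a^2e^{-1/4}\sigma+O(\delta\sigma).
\end{equation}

\emph{The algorithm.} Insert the decompositions of Lemma \ref{fourier} into
\eqref{slow}, noting that $F(Y_0)=0$. This gives
$\sqrt m\,z_n=\zeta^0+\Delta_1+\Delta_2$. Here
$\zeta^0=\sqrt{2m}\int K_0\,\dif B^0$, the term $\Delta_1$ collects the variables
$J_V$, and $\Delta_2=\int\langle\beta,\dif B\rangle$ collects the stochastic
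integrals. Since $\sqrt m\,\theta=m/\sqrt{\bd}$, the bounds
\eqref{lambda}--\eqref{jumps} yield
\begin{gather*}
\E|\Delta_1|\le\frac{Cm\ell}{\sqrt{\bd}}\big(n\bd\ell^4+\bd\ell^2\big)
=C\sigma(mn\ell^2+m),\\
\|\Delta_2\|_2\le C\ell,\qquad
\int_0^{t_n}|\beta_0|\,\dif s\le\frac{C\ell^2}{\sqrt m}.
\end{gather*}
Given $u$, the variable $\zeta^0$ is a centered Wiener integral with integrand
bounded by $\sqrt{2m}$. Hence $\E\sin\zeta^0=0$, and
$\cos\zeta^0-\E[\cos\zeta^0\mid u]$ is a stochastic integral against $B^0$ with
integrand bounded by $\sqrt{2m}$. It\^o's isometry gives
$|\E[\Delta_2\cos\zeta^0]|\le C\ell^2$. By Taylor's formula and \eqref{small},
\begin{align*}
|\E\sin(\sqrt m\,z_n)|
&\le\E|\Delta_1|+|\E[\Delta_2\cos\zeta^0]|+\tfrac12\E\Delta_2^2\\
&\le C\sigma\big(mn\ell^2+m+(\ell^2\bd)^{-1/2}\big)\le C\delta\sigma .
\end{align*}
Comparing with \eqref{truth} and fixing $\delta$ small, we get
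$\tv(\Lcal(Y_n^0),\pi)\ge c\sigma$. This is the claim, because
$\sigma=\delta^{3/2}\min\{1,\sqrt{\bd}\,(\kappa/n)^{3/2}\}$.
\end{proof}

\subsection{Proofs of Lemmas}\label{lowlem}

\begin{proof}[Proof of Lemma \ref{target}]
Conditional independence is clear from \eqref{pot}. Put $\varphi=\theta z/\ell$
and $w=y_i/\ell$. With respect to $N(2a\ell,2)$, the conditional law of $y_i$ has
density proportional to
\[
e^{-a\ell^2(\cos(w-\varphi)+\sin w)}
=1-a\ell^2\big(\cos(w-\varphi)+\sin w\big)+O(\ell^4).
\]
Under that Gaussian law, $|\E e^{\mathrm ijw}|=e^{-j^2/\ell^2}=O(\ell^4)$ for
$j=1,2$. The normalizing constant is therefore $1+O(\ell^4)$, and it is at least
$e^{-2a}$. The claim now follows from
\[
2\sin(w-\varphi)\big(\cos(w-\varphi)+\sin w\big)
=\cos\varphi+\sin(2w-2\varphi)-\cos(2w-\varphi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
Let $t=t_k$ if $V=Y_k$, and $t=s_k$ if $V=M_k$. Iterating \eqref{linear}, and
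using the first line of \eqref{rlmc} in the second case, gives
\begin{equation}\label{unroll}
V=\sqrt2\int_0^tK(s)\,\dif B_s-\sum_{(\tau,w)}w\,K(\tau)\,v_\tau .
\end{equation}
For $V=Y_k$ the pairs $(\tau,w)$ are $(s_j,\gamma_j)$ with $j\le k$, and
\[
K(s)=\Lambda_k\cdots\Lambda_{j+1}\big(I-\gamma_jQ\one_{\{s<s_j\}}\big),
\qquad s\in[t_{j-1},t_j).
\]
For $V=M_k$ the pairs are $(s_j,\gamma_j)$ with $j<k$, together with
$(t_{k-1},u_k\gamma_k)$. In that case $K=I$ on $[t_{k-1},s_k)$, and at earlier
times $K$ is $I-u_k\gamma_kQ$ times the kernel of $Y_{k-1}$.

In both cases $v_\tau$ is known at time $\tau$. Its coordinate $0$ is bounded by
$C\theta\ell\bd$ and its other coordinates by $C\ell$. The matrix
$K=\operatorname{diag}(K_0,K_1,\dots,K_1)$ depends only on $u$, and
\eqref{factors} together with $\gamma_j\le1$ gives
\begin{equation}\label{kernel}
\tfrac12e^{-(t-s)}\le K_1(s)\le2e^{-(t-s)/4},\qquad 0\le K_0(s)\le2e^{-m(t-s)} .
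\end{equation}

Let $V_s$ be \eqref{unroll} with the integral and the sum restricted to $[0,s]$.
Let $\omega_i$ be the vector with $\langle\omega_i,x\rangle=(y_i-\theta z)/\ell$,
and define
\[
\Psi^i_s=\exp\Big(\mathrm i\langle\omega_i,V_s\rangle
-\int_s^t|K(r)\omega_i|^2\dif r\Big).
\]
Then $F(V)=\sum_i\operatorname{Im}\Psi^i_t$, and $\Psi^i_0$ is real. By It\^o's
formula, $\dif\Psi^i_s=\mathrm i\sqrt2\,\Psi_s^i\langle K(s)\omega_i,\dif B_s\rangle$
between the times $\tau$. This gives the decomposition, with
\[
\beta^V(s)=\sqrt2\,\one_{\{s<t\}}\sum_i(\operatorname{Re}\Psi^i_s)K(s)\omega_i
\]
and with $J_V$ equal to the sum of the imaginary parts of all the jumps.

The lower bound in \eqref{kernel} implies
$|\Psi_s^i|\le\exp(-\min\{t-s,1\}/(30\ell^2))$. Set
\[
\varrho(r)=\big(e^{-r/4}+me^{-mr}\big)\exp\Big(-\frac{\min\{r,1\}}{30\ell^2}\Big).
\]
Splitting the integrals at $r=1$ shows that
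\begin{equation}\label{rhoint}
\int_0^\infty\varrho(r)\,\dif r\le C\ell^2,\qquad
\int_0^\infty\min\{r,1\}\varrho(r)\,\dif r\le C\ell^4 .
\end{equation}
From \eqref{kernel} and $\theta^2\bd\le m$ we get, for $s<t$,
\[
|\beta^V(s)|^2\le C\bd\ell^{-2}\varrho(t-s),\qquad
|\beta_0^V(s)|\le C\ell^{-1}(\bd/m)^{1/2}\varrho(t-s),
\]
and \eqref{beta} follows. Likewise
$|\langle\omega_i,K(\tau)v_\tau\rangle|\le C(K_1(\tau)+mK_0(\tau))$, so
\[
|J_V|\le C\bd\sum_{(\tau,w)}w\,\varrho(t-\tau).
\]
The times $s_j$ are independent and uniform on $[t_{j-1},t_j]$. Averaging over
them gives
\begin{gather*}
\E|J_{Y_k}|\le C\bd\int_0^\infty\varrho,\qquad
\E\big[|J_{Y_k}|\one_{\{u_k\le3/4\}}\big]\le C\bd\int_{\gamma_k/4}^\infty\varrho,\\
\gamma_k\,\E|J_{M_k}|\le C\bd\int_0^{\gamma_k}
\Big(r\varrho(r)+\int_r^\infty\varrho\Big)\dif r .
\end{gather*}
Since $\gamma_k\le1$, \eqref{jumps} follows from \eqref{rhoint}.
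\end{proof}

\section{Upper bounds for RLMC with decreasing step sizes}\label{secupper}

We add a small adapted drift to the Brownian motion in \eqref{rlmc}, chosen so
that the output has law exactly $\pi$. The energy of that drift then bounds the
error. Subsection \ref{uppre} states the lemmas, Subsection \ref{upthm} proves
Theorems \ref{general} and \ref{rate}, and Subsection \ref{uplem} proves the
lemmas.

\subsection{Preliminaries}\label{uppre}

Write $g=\nabla U$ and $H=\nabla^2U$. Since $mI\preceq H\preceq I$,
\begin{equation}\label{convex}
\langle g(x)-g(y),x-y\rangle\ge\max\{m|x-y|^2,\ |g(x)-g(y)|^2\}.
\end{equation}
Integration by parts gives $\pi(g)=0$ and $\pi(|x|^2)\le d/m$. The semigroup
$(P_t)$ of \eqref{ld} is reversible, with spectral gap at least $m$. A
\emph{stationary path} is a solution of \eqref{ld} with initial law $\pi$. By the
spectral theorem applied to the coordinate functions, such a path satisfies
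\begin{equation}\label{incr}
\E|X(s)-X(s')|^2\le2d\,|s-s'| .
\end{equation}
Let $\mathsf J_t$ solve $\dot{\mathsf J}_t=-H(X(t))\mathsf J_t$ with
$\mathsf J_0=I$. For a matrix field $A$, put
\[
T_tA(x)=\E\big[A(X(t))\mathsf J_t\mid X(0)=x\big].
\]

We use three known facts.
\begin{itemize}
\item[(a)] If $f\in\mathcal C^1(\R^d,\R^d)$ has bounded derivative, then
$\nabla P_tf=T_t\nabla f$. The Clark--Ocone formula \cite{Nualart} reads
\[
f(X(t))=P_tf(X(0))+\sqrt2\int_0^t(T_{t-s}\nabla f)(X(s))\,\dif B_s .
\]
\item[(b)] If $A_1,\dots,A_k$ are matrix martingale differences and $p\ge2$,
then $\|\sum_jA_j\|_p^2\le(p-1)\sum_j\|A_j\|_p^2$; see \cite{RX,HNTW}.
\item[(c)] If $B$ is a Brownian motion for some filtration and $(a_s)$ is
progressive, then the law of $B+\int_0^\cdot a_s\dif s$ has relative entropy at
most $\frac12\E\int|a_s|^2\dif s$ with respect to Wiener measure; see
\cite{Lehec}.
\end{itemize}

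From now on Assumption \ref{steps} is in force. Define
\[
\phi_k=\frac1{r_k}+\frac1{r_k^2}\quad(0\le k<n),\qquad
\alpha_k=1-e^{m\gamma_k/2}\frac{r_k}{r_{k-1}},\qquad
S=d\sum_{k=1}^n\gamma_k^4\phi_{k-1}.
\]
We have $r_{k-1}=e^{m\gamma_k/2}r_k+\frac2m(e^{m\gamma_k/2}-1)$, and
$r_k\ge\gamma_k/3$ for $k<n$. Hence $\alpha_n=1$ and
\begin{equation}\label{weights}
\frac{\gamma_k}{r_{k-1}}\le\alpha_k\le\min\Big\{1,\frac{2\gamma_k}{r_{k-1}}\Big\},
\qquad r_k\le r_{k-1}\le8r_k\quad(k<n).
\end{equation}
In particular, consecutive values of $\phi_k$ are comparable, as are those of
$\gamma_k$.

The \emph{correctors} are the random vector fields given by $\chi_0=0$ and, for
$1\le k<n$,
\begin{equation}\label{chi}
\chi_k=(1-\alpha_k)P_{\gamma_k}\chi_{k-1}+e_k,\qquad
e_k=\int_0^{\gamma_k}\big(P_s-P_{(1-u_k)\gamma_k}\big)g\,\dif s .
\end{equation}
The fields $e_k$ are independent and centered, because the $u_k$ are independent
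and uniform.

\begin{lemma}\label{corrector}
We have
\[
\sum_{k=1}^{n-1}\gamma_k\phi_k\big(\|\chi_k\|_2^2+\|\nabla\chi_k\|_4^4\big)\le CS .
\]
Moreover, $\|\nabla\chi_k\|_p\le3p^{3/2}d^{1/p}\gamma_1$ for all $p\ge2$ and $k<n$.
\end{lemma}

The next lemma identifies $\chi_k$ as the mean of a quadrature error given the
endpoint of the path.

\begin{lemma}\label{reverse}
Let $1\le k<n$, let $(X(s))_{0\le s\le\gamma_k}$ be a stationary path independent
of $u$, and put
\begin{equation}\label{R}
R_k=(1-\alpha_k)\chi_{k-1}(X(0))
+\int_0^{\gamma_k}\big(g(X(s))-g(X(u_k\gamma_k))\big)\dif s .
\end{equation}
Let $\Gcal=\sigma(u,X(\gamma_k))$. Then
\[
R_k=\chi_k(X(\gamma_k))+\sqrt2\int_0^{\gamma_{k+1}}\Gamma_s\,\dif\bar W_s,
\]
where $\bar W$ and $\Gamma$ are functions of $u$ and the path, $\bar W$ is a
Brownian motion independent of $\Gcal$, and $\Gamma$ is progressive for
$\Gcal\vee\sigma(\bar W_r:r\le s)$. For all $p\ge2$ and all $s$,
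\[
\|\Gamma_s\|_p\le2\|\nabla\chi_{k-1}\|_p+4\gamma_kd^{1/p}.
\]
\end{lemma}

The last lemma hides such a stochastic integral inside fresh noise.

\begin{lemma}\label{absorb}
Let $\Gcal\subset\Fcal$ be $\sigma$-fields. Let $\bar W$ be an $\Fcal$-measurable
Brownian motion on $[0,\gamma]$ that is independent of $\Gcal$, and let $B$ be a
Brownian motion independent of $\Fcal$. Let
$Z=\sqrt2\int_0^\gamma\Gamma_s\dif\bar W_s$, where $\Gamma$ is square integrable
and progressive for $\Gcal\vee\sigma(\bar W_r:r\le s)$. Then
\[
Z+\sqrt2B_\gamma=\sqrt2W_\gamma+\xi+\eta,
\]
where $W$ is an $\Fcal\vee\sigma(B)$-measurable Brownian motion independent of
$\Gcal$, $\E[\xi\mid\Fcal]=0$, and $\eta$ is $\Fcal$-measurable. For every $p\ge2$
and every $\Gcal$-measurable $\tau\in[0,\gamma]$,
\begin{gather*}
\|\xi\|_2^2\le2\int_0^\gamma\|\Gamma_s\|_4^4\,\dif s,\qquad
\|\eta\|_2^2\le2\int_0^\gamma\|\Gamma_s\|_p^p\,\dif s,\\
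\max\{\|\eta\|_2,\ \|B_\tau-W_\tau\|_2\}\le\|Z\|_2 .
\end{gather*}
\end{lemma}

\subsection{Proofs of Theorems \ref{general} and \ref{rate}}\label{upthm}

\begin{proof}[Proof of Theorem \ref{general}]
Let $X_0\sim\pi$ be independent of $(u,B)$. Put
\[
\Fcal_t=\sigma(u,X_0,B_s:s\le t),\qquad B^{(k)}_s=B_{t_{k-1}+s}-B_{t_{k-1}}.
\]
We construct a process $\tl B$, equal to $B$ plus an adapted drift. The result of
running \eqref{rlmc} from $x$ with $\tl B$ in place of $B$ is denoted by
$(\tl M_k,\tl Y_k)$.

\emph{Step 1: the coupling.} For $0\le k<n$ we maintain a decomposition
\begin{equation}\label{decomp}
\tl Y_k=X_k+R_k+D_k,\qquad R_k=\chi_k(X_k)+Z_k,
\end{equation}
into $\Fcal_{t_k}$-measurable terms. Here $X_k\sim\pi$ is independent of $u$, and
$Z_k$ is a stochastic integral as in Lemma \ref{reverse}. In particular
$\|R_k\|_2^2=\|\chi_k\|_2^2+\|Z_k\|_2^2$. We start with $R_0=Z_0=0$ and
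$D_0=x-X_0$.

Let $1\le k<n$. Apply Lemma \ref{absorb} to $Z_{k-1}$ and $B^{(k)}$, with
$\Gcal=\sigma(u,X_{k-1})$ and $\Fcal=\Fcal_{t_{k-1}}$. It gives
\begin{equation}\label{absorbed}
Z_{k-1}+\sqrt2B^{(k)}_{\gamma_k}=\sqrt2W_{\gamma_k}+\xi_k+\eta_k .
\end{equation}
Let $(X(s))_{s\le\gamma_k}$ solve \eqref{ld} from $X_{k-1}$ with noise $W$, and
set $X_k=X(\gamma_k)$. Since $W$ is independent of $\Gcal$, this is a stationary
path independent of $u$. The paths from different steps need not concatenate to a
Markov process, and we never use such a property.

Define $R_k$ by \eqref{R}. On the $k$-th step, define $\tl B$ by
\[
\sqrt2\,\dif\tl B=\sqrt2\,\dif B-\frac{v_k}{\gamma_k}\,\dif s,\qquad
v_k=\alpha_k\big(\chi_{k-1}(X_{k-1})+D_{k-1}\big)+\eta_k .
\]
Note that $v_k$ is $\Fcal_{t_{k-1}}$-measurable. By \eqref{absorbed},
\[
\tl Y_k=X_{k-1}+(1-\alpha_k)\big(\chi_{k-1}(X_{k-1})+D_{k-1}\big)
-\gamma_kg(\tl M_k)+\sqrt2W_{\gamma_k}+\xi_k .
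\]
Thus \eqref{decomp} holds at index $k$, by Lemma \ref{reverse}, with
\begin{equation}\label{D}
D_k=(1-\alpha_k)D_{k-1}-\gamma_kG+\xi_k,\qquad
G=g(\tl M_k)-g(X(u_k\gamma_k)).
\end{equation}

By \eqref{R} and \eqref{incr},
$\|R_k\|_2^2\le2\|\chi_{k-1}\|_2^2+4d\gamma_k^3$. We have $\xi_1=\eta_1=0$. For
$2\le k<n$, the three lemmas give
\[
\|\xi_k\|_2^2\le C\gamma_k\big(\|\nabla\chi_{k-2}\|_4^4+d\gamma_{k-1}^4\big),
\qquad \|\eta_k\|_2^2\le2\gamma_kd\,(10p^{3/2}\gamma_1)^p .
\]
Choose $p=(10e\gamma_1)^{-2/3}$, which is at least $2$ when $c_0$ is small. From
Lemma \ref{corrector} and \eqref{weights} we obtain
\begin{gather}
\sum_{k=1}^n\gamma_k\phi_{k-1}\|R_{k-1}\|_2^2
+\sum_{k=1}^{n-1}\phi_{k-1}\|\xi_k\|_2^2\le CS,\label{sums}\\
\sum_{k=1}^{n-1}\frac{\|\eta_k\|_2^2}{\gamma_k}
\le2nd\,e^{-c\gamma_1^{-2/3}} .\label{overflow}
\end{gather}

\emph{Step 2: the remainder $D_k$.} Fix $k<n$ and put $\tau=u_k\gamma_k$. Write
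$\gamma,\alpha$ for $\gamma_k,\alpha_k$, and $R,D$ for $R_{k-1},D_{k-1}$. Let
$D'=(1-\alpha)D$ and $\rho=\tl M_k-X(\tau)-D'$. Then
\[
\rho=R+\alpha D-u_kv_k+\sqrt2\,(B^{(k)}_\tau-W_\tau)
+\int_0^\tau\big(g(X(s))-g(\tl Y_{k-1})\big)\dif s .
\]
The integrand has norm at most $|X(s)-X(\tau)|+|G|+|\tl M_k-\tl Y_{k-1}|$, and
\[
\tl M_k-\tl Y_{k-1}=\rho+X(\tau)-X(0)-R-\alpha D .
\]
Move the resulting term $\gamma|\rho|$ to the left-hand side. By \eqref{incr} and
the last bound of Lemma \ref{absorb}, we get $|\rho|\le2\gamma|G|+\rho_1$, where
\begin{equation}\label{rho}
\|\rho_1\|_2^2\le C\big(\|R\|_2^2+\alpha^2\|D\|_2^2+d\gamma^3\big).
\end{equation}
By \eqref{convex},
\[
2\langle D'+\rho,G\rangle\ge m|D'+\rho|^2+|G|^2
\ge\frac m2|D'|^2-|\rho|^2+|G|^2 .
\]
Together with $2|\rho||G|\le4|\rho|^2+|G|^2/4$, this gives
\[
-2\langle D',G\rangle
\le-\frac m2|D'|^2-\Big(\frac34-40\gamma^2\Big)|G|^2+10\rho_1^2 .
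\]
Now expand the square of \eqref{D}. We have $\E\langle D',\xi_k\rangle=0$, since
$\E[\xi_k\mid\Fcal_{t_{k-1}}]=0$. Also
$|\xi_k-\gamma G|^2\le2|\xi_k|^2+2\gamma^2|G|^2$. For $\gamma\le1/10$ the total
coefficient of $|G|^2$ is negative, so
\[
\|D_k\|_2^2\le\Big(1-\frac{m\gamma}2\Big)(1-\alpha)^2\|D\|_2^2
+10\gamma\|\rho_1\|_2^2+2\|\xi_k\|_2^2 .
\]

Divide by $r_k$. The definition of $\alpha_k$ gives
$(1-m\gamma/2)(1-\alpha)^2/r_k\le(1-\alpha)/r_{k-1}$. By \eqref{weights}, the
coefficient $C\gamma\alpha^2/r_k$ arising from \eqref{rho} is at most
$\alpha/(2r_{k-1})$ when $c_0$ is small. Therefore
\[
\frac{\|D_k\|_2^2}{r_k}\le
\Big(1-\frac{\alpha_k}2\Big)\frac{\|D_{k-1}\|_2^2}{r_{k-1}}
+C\phi_{k-1}\big(\gamma_k\|R_{k-1}\|_2^2+d\gamma_k^4+\|\xi_k\|_2^2\big).
\]
Summing over $k<n$, and using \eqref{sums} and $\alpha_n=1$, we arrive at
\begin{equation}\label{Dsum}
\sum_{k=1}^n\frac{\alpha_k}{r_{k-1}}\|D_{k-1}\|_2^2
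\le\frac{2\|D_0\|_2^2}{r_0}+CS .
\end{equation}

\emph{Step 3: the last step.} Put $\gamma=\gamma_n$, $\tau=u_n\gamma$ and
$\Delta=\tl Y_{n-1}-X_{n-1}$. Let $X(\cdot)$ solve \eqref{ld} from $X_{n-1}$ with
noise $B^{(n)}$. Up to time $\tau$ within this step we add no drift. At that time
the vector
\[
V=\Delta-\gamma\big(g(\tl M_n)-g(X(\tau))\big)
+\int_0^\tau\big(g(X(s))-g(X(\tau))\big)\dif s
\]
is known. For $\tau<s\le\gamma$, set
\[
\sqrt2\,\dif\tl B=\sqrt2\,\dif B
-\Big(g(X(s))-g(X(\tau))+\frac V{\gamma-\tau}\Big)\dif s .
\]
Substitution in \eqref{rlmc} gives $\tl Y_n=X(\gamma)$. Thus $\tl Y_n$ has law
$\pi$ conditionally on $u$. Furthermore,
\[
|\tl M_n-X(\tau)|\le2|\Delta|+\int_0^\tau|X(s)-X(0)|\,\dif s,
\]
so $\E[|V|^2\mid u]\le C(\E[|\Delta|^2\mid u]+d\gamma^3)$ by \eqref{incr}.

\emph{Step 4: the cost of the drift.} Let
\[
\mathcal E=\sum_{k=1}^{n-1}\frac{|v_k|^2}{\gamma_k}
+\frac{|\Delta|^2}{\gamma_n}+d\gamma_n^2 .
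\]
Given $u$, the variable $\tl Y_n$ is the same function of $\tl B$ as $Y_n^x$ is of
$B$. By fact (c) and the data processing inequality, the relative entropy of $\pi$
with respect to $\Lcal(Y_n^x\mid u)$ is at most $C\,\E[\mathcal E\mid u]/(1-u_n)$.
The numerator does not depend on $u_n$, and $\E(1-u_n)^{-1/2}=2$. Convexity of
total variation and Pinsker's inequality therefore give
\[
\tv(\Lcal(Y_n^x),\pi)^2\le C\,\E\mathcal E .
\]
By \eqref{weights},
$\alpha_k^2/\gamma_k\le2\alpha_k/r_{k-1}\le4\gamma_k\phi_{k-1}$. For $k=n$ this
also shows that $d\gamma_n^2\le4S$. Since $\Delta=R_{n-1}+D_{n-1}$,
\[
\E\mathcal E\le C\sum_{k=1}^n\frac{\alpha_k^2}{\gamma_k}
\big(\|D_{k-1}\|_2^2+\|R_{k-1}\|_2^2\big)
+C\sum_{k=1}^{n-1}\frac{\|\eta_k\|_2^2}{\gamma_k}+4S .
\]
The theorem follows from \eqref{sums}, \eqref{overflow}, \eqref{Dsum} and
$\|D_0\|_2^2\le2|x|^2+2d/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
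For the sequence \eqref{schedule} we have $\gamma_1\le12\sqrt{\kappa/n}\le c_0$ and
\[
\frac{\gamma_k}{\gamma_{k+1}}
=\frac{n+1-k}{n-k}\cdot\frac{k+1+k_0}{k+k_0}\in[1,3].
\]
Hence Assumption \ref{steps} holds. Put $N=n+1+k_0$ and $w=(k+k_0)/N\in(0,1)$.
Then
\[
\gamma_k=\frac{12\kappa}N\cdot\frac{1-w}w,\qquad
m(t_n-t_{k-1})\ge12\int_w^1\Big(\frac1y-1\Big)\dif y .
\]
Consequently
\[
r_{k-1}\ge2\kappa\big(w^{-6}e^{-6(1-w)}-1\big)\ge c\kappa(1-w)^2w^{-6}.
\]
The last inequality holds because $(e^{-6(1-w)}-w^6)/(1-w)^2$ is positive and
continuous on $(0,1)$, with limits $e^{-6}$ and $3$ at the endpoints.

It follows that $\gamma_k^4\phi_{k-1}\le C\kappa^3/N^4$ for every $k$, so
$S\le Cd(\kappa/n)^3$. For $k=1$ we have $w\le3\sqrt{\kappa/n}\le1/2$, whence
$1/r_0\le Cm(\kappa/n)^3$. Finally, since $n\ge C\kappa\log^3(2\kappa)$,
\[
ne^{-c\gamma_1^{-2/3}}\le ne^{-c(n/\kappa)^{1/3}}\le C(\kappa/n)^3 .
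\]
Inserting these three bounds into Theorem \ref{general} completes the proof.
\end{proof}

\subsection{Proofs of Lemmas}\label{uplem}

Lemma \ref{corrector} relies on a smoothing estimate. It is an instance of
Stein's interpolation argument \cite[Chapter III]{Stein}; a related Schatten-$4$
estimate appears in \cite{CCLZ}.

\begin{lemma}\label{analytic}
Let $p\ge2$, $t\ge0$ and $s,s'\in[0,\gamma]$. For every matrix field $A$,
\[
\|T_tA\|_p\le e^{-mt}\|A\|_p,\qquad
\|(T_{t+s}-T_{t+s'})A\|_p\le\frac{2p\gamma}{t+\gamma}\,e^{-mt/2}\|A\|_p .
\]
\end{lemma}

\begin{proof}
The operator norm of $\mathsf J_t$ is at most $e^{-mt}$. Jensen's inequality and
stationarity give the first bound. It also holds for $p=\infty$, where the norm is
the essential supremum of the operator norm.

The Markov property makes $(T_t)$ a semigroup, which is strongly continuous for
$p=2$. Reversing a stationary path on $[0,t]$ transposes $\mathsf J_t$, because
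$H$ is symmetric. Hence $T_t$ is self-adjoint for $p=2$, and it extends to a
holomorphic family of contractions $T_z$, $\operatorname{Re}z>0$, of that space.

The norms $\|\cdot\|_p$ form a complex interpolation scale. For
$|\vartheta|<\pi/2$, apply Stein's interpolation theorem to
$w\mapsto T_{t\exp(\mathrm i\vartheta w)}$ on the strip
$0\le\operatorname{Re}w\le1$, with $p=\infty$ on the left boundary and $p=2$ on
the right. It shows that $T_z$ is a contraction for $\|\cdot\|_p$ whenever
$|\arg z|<\pi/p$. The family is holomorphic in this sector, being bounded and
weakly holomorphic.

Cauchy's estimate on the disc of radius $t\sin(\pi/p)\ge2t/p$ about $t$ bounds the
norm of $\partial_tT_t$ by $p/(2t)$. Therefore $T_{t/2+s}-T_{t/2+s'}$ has norm at
most $\min\{2,p\gamma/t\}\le2p\gamma/(t+\gamma)$. Composing with $T_{t/2}$ gives
the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{corrector}]
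Iterating \eqref{chi} gives
\begin{equation}\label{chisum}
\chi_k=\sum_{j=1}^k\frac{r_k}{r_j}\,e^{m(t_k-t_j)/2}P_{t_k-t_j}e_j,
\end{equation}
a sum of independent centered fields. Since $r_k^2\phi_k=r_k+1$ is non-increasing,
\begin{equation}\label{mono}
\phi_k\,r_k^2/r_j^2\le\phi_j\qquad(j\le k).
\end{equation}

Let $\nu$ be the sum of the spectral measures of the components of $g$, so that
$\|P_tg\|_2^2=\int e^{-2\lambda t}\nu(\dif\lambda)$. As $\pi(g)=0$, it is carried
by $[m,\infty)$. Moreover $\int\lambda\,\nu(\dif\lambda)=\|H\|_2^2\le d$. The
multiplier that maps $g$ to $e_j$ has modulus at most
$\gamma_j\min\{1,\gamma_j\lambda\}$. By orthogonality in \eqref{chisum} and by
\eqref{mono},
\[
\phi_k\|\chi_k\|_2^2\le\sum_{j\le k}\phi_j\gamma_j^2
\int e^{-\lambda(t_k-t_j)}\min\{1,\gamma_j\lambda\}^2\,\nu(\dif\lambda).
\]
Now
\[
\sum_{k\ge j}\gamma_ke^{-\lambda(t_k-t_j)}\le\gamma_j+\frac1\lambda,\qquad
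\min\{1,\gamma_j\lambda\}^2\Big(\gamma_j+\frac1\lambda\Big)\le2\gamma_j^2\lambda .
\]
Hence
$\sum_{k<n}\gamma_k\phi_k\|\chi_k\|_2^2\le2d\sum_{j<n}\phi_j\gamma_j^4\le CS$.

For the derivatives, fact (a) gives
\[
\nabla P_te_j=\int_0^{\gamma_j}\big(T_{t+s}-T_{t+(1-u_j)\gamma_j}\big)H\,\dif s,
\]
and $\|H\|_p\le d^{1/p}$. Applying fact (b) and Lemma \ref{analytic} to the
derivative of \eqref{chisum}, we obtain
\[
\|\nabla\chi_k\|_p^2\le4p^3d^{2/p}h_k,\qquad
h_k=\sum_{j\le k}\frac{r_k^2}{r_j^2}\,\frac{\gamma_j^4}{(t_k-t_{j-1})^2}.
\]
Comparison with integrals shows that
\[
\sum_{j\le k}\frac{\gamma_j^3}{(t_k-t_{j-1})^2}
\le\int_0^\infty\min\Big\{1,\frac{\gamma_1}t\Big\}^2\dif t=2\gamma_1,
\qquad
\sum_{k\ge j}\frac{\gamma_k}{(t_k-t_{j-1})^2}\le\frac2{\gamma_j}.
\]
The first inequality gives $h_k\le2\gamma_1^2$, which proves the bound for general
$p$. Combined with Cauchy--Schwarz and \eqref{mono}, it also gives
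\[
\phi_kh_k^2\le2\gamma_1\sum_{j\le k}\frac{\phi_j\gamma_j^5}{(t_k-t_{j-1})^2}.
\]
By the second inequality,
$d\sum_{k<n}\gamma_k\phi_kh_k^2\le4\gamma_1d\sum_{j<n}\phi_j\gamma_j^4\le CS$.
Since $\|\nabla\chi_k\|_4^4\le Cdh_k^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reverse}]
Condition on $u$. Put $\gamma=\gamma_k$, $\tau=(1-u_k)\gamma$ and
$\bar X(s)=X(\gamma-s)$. By reversibility, $\bar X$ solves \eqref{ld} with a
Brownian motion $W'$ that is a function of the path and is independent of
$\bar X(0)=X(\gamma)$. In terms of $\bar X$,
\[
R_k=(1-\alpha_k)\chi_{k-1}(\bar X(\gamma))
+\int_0^\gamma g(\bar X(t))\,\dif t-\gamma g(\bar X(\tau)).
\]
The fields $g$ and $\chi_{k-1}$ are $\mathcal C^1$ with bounded derivatives. Fact
(a), the stochastic Fubini theorem and \eqref{chi} give
\[
R_k=\chi_k(\bar X(0))+\sqrt2\int_0^\gamma A_s(\bar X(s))\,\dif W'_s,
\]
where
\[
A_s=(1-\alpha_k)T_{\gamma-s}\nabla\chi_{k-1}
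+\int_s^\gamma T_{t-s}H\,\dif t-\gamma\one_{\{s<\tau\}}T_{\tau-s}H .
\]
Since $\bar X(s)\sim\pi$, Lemma \ref{analytic} yields
$\|A_s(\bar X(s))\|_p\le\|\nabla\chi_{k-1}\|_p+2\gamma d^{1/p}$. It remains to
rescale time. With $q=\gamma_k/\gamma_{k+1}\le3$, take
$\bar W_s=q^{-1/2}W'_{qs}$ and $\Gamma_s=q^{1/2}A_{qs}(\bar X(qs))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{absorb}]
Let $\Gamma'=\Gamma\one_{[0,1]}(\Gamma^{\mathsf T}\Gamma)$ be obtained from
$\Gamma$ by setting its singular values above $1$ to zero. Put
$\Sigma=(I-\Gamma'\Gamma'^{\mathsf T})^{1/2}$ and define
\begin{gather*}
W_s=\int_0^s\Gamma'\,\dif\bar W+\int_0^s\Sigma\,\dif B,\\
\xi=\sqrt2\int_0^\gamma(I-\Sigma)\,\dif B,\qquad
\eta=\sqrt2\int_0^\gamma(\Gamma-\Gamma')\,\dif\bar W .
\end{gather*}
The stated identity holds by construction. In the filtration
$\Gcal\vee\sigma(\bar W_r,B_r:r\le s)$, the pair $(\bar W,B)$ is a
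$2d$-dimensional Brownian motion, and $\Gamma'\Gamma'^{\mathsf T}+\Sigma^2=I$. By
L\'evy's characterization, $W$ is a Brownian motion in this filtration. In
particular it is independent of $\Gcal$.

The variable $\eta$ and the entire process $\Sigma$ are $\Fcal$-measurable, while
$B$ is independent of $\Fcal$. Hence $\E[\xi\mid\Fcal]=0$.

The bounds follow from It\^o's isometry, one singular value $\lambda$ of
$\Gamma_s$ at a time. If $\lambda\le1$, it contributes
$(1-\sqrt{1-\lambda^2})^2\le\lambda^4$ to the integrand for $\|\xi\|_2^2/2$, and at
most $\lambda^2+\lambda^4\le2\lambda^2$ to that for $\|B_\tau-W_\tau\|_2^2$. If
$\lambda>1$, it contributes $\lambda^2\le\lambda^p$ to the integrand for
$\|\eta\|_2^2/2$, and nothing to the other two. In either case it contributes
$2\lambda^2$ to the integrand for $\|Z\|_2^2$.
\end{proof}

\end{document}
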